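# Quadratic problems with two quadratic constraints: convex quadratic relaxations that are exact for every linear term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic function under two quadratic inequalities, none of the three being assumed convex. We assume the Slater condition and that some nonnegative multipliers make the Lagrangian strictly convex. We construct a two-parameter family of convex quadratic relaxations (CQRs) that does not depend on the linear term of the objective. Together with the Lagrangian bound, it gives the optimal value for every linear term and the closed convex hull of the epigraph. We also give a necessary and sufficient condition on the data for strong duality to hold for every linear term. Finally, under a regularity assumption on the intersection of the two quadrics, we determine when finitely many CQRs of any origin, without auxiliary variables, can be exact for every linear term. In that case one explicit CQR with at most $n+3$ constraints suffices.

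**Mathematics Subject Classification.** 90C20, 90C22, 90C26.

*Keywords.* Quadratically constrained quadratic programming, convex quadratic relaxation, convex hull, strong duality.

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
p^*(a):=\inf\quad & q_1(x):=x^TAx+2a^Tx\\
\text{s.t.}\quad & q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& q_3(x):=x^TCx+2d^Tx+\gamma\le 0,
\end{aligned}\tag{P}
$$

with symmetric $n\times n$ matrices $A,B,C$. It occurs in trust-region methods for constrained optimization [9] and in robust optimization [4]. We display the dependence on $a$ because we seek relaxations that are built once, from $A$, $q_2$ and $q_3$, and then serve for every $a$.

With one constraint, (P) is the generalized trust-region subproblem. Under a definiteness assumption it has an exact convex quadratic relaxation (CQR), which also describes the convex hull of its epigraph [17, 23]. Further convex constraints can be added if a suitable null vector is available. Conditions of this type appear in [7, 14, 15, 16].

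With two constraints there can be a duality gap, even in the Celis–Dennis–Tapia (CDT) problem, where both constraints are convex [27]. Ai and Zhang [2] and Cheng and Martins [11] decide whether a given instance has a gap from the solutions of its semidefinite optimization (SDO) relaxation. The gap can be narrowed by cuts [8, 12, 28], and algebraic methods solve the problem in polynomial time [5, 22]. Further sufficient conditions for exactness are given in [18, 19, 24].

Our starting point is the work of Hamdi, Taati and Almaadeed [13]. They assume that $C\succeq0$ and that $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$, and they introduce two CQRs. Their main result, Theorem 4.1, proves exactness and strong duality under their Condition 3. That condition requires common null vectors of $C$ and of singular matrices $A+\lambda B$, so it fails when $C\succ0$. They ask for necessary and sufficient conditions, and for equally simple relaxations that are exact more often.

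We address both questions. We assume the Slater condition and that some nonnegative multipliers make the Lagrangian strictly convex, but not that $C\succeq0$.

1. **Exactness without Condition 3.** We construct a two-parameter family of CQRs, independent of $a$. Each member has two convex quadratic constraints and one linear equation. Together with the Lagrangian bound, the family gives $p^*(a)$ for every $a$ and the closed convex hull of the epigraph (Theorem 4.1(i)). For an instance with a gap, the dual solution fixes one parameter, and a global minimizer is recovered explicitly (Theorem 3.3). The remaining minimization over one angle need not be convex.
2. **Strong duality for every $a$.** We give a necessary and sufficient condition on the data (Theorem 4.1(ii)).
3. **Existence of a finite exact CQR.** Under a regularity assumption on the constraints (Assumption 4.2), we characterize when some finite family of CQRs in the original variables is exact for every $a$ (Theorem 4.5). The CQRs may use arbitrary convex quadratic cuts and arbitrary finite disjunctions. When such a family exists, one explicit CQR with at most $n+3$ constraints is already exact.

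The closest results on convex hulls are those of Wang and Kılınç-Karzan. In [24] they give sufficient conditions for the SDO-relaxation to describe the hull, in particular when the set of convex multipliers is polyhedral. The sufficiency half of Theorem 4.5 is a result of that kind. In [25] they give a criterion to be checked at each point of the relaxation, which is necessary under a facial exposedness assumption. They make it explicit for sets defined by two quadratic inequalities, whereas the epigraph of (P) needs three. These results do not describe the hull when the SDO-relaxation fails, and they do not rule out other CQRs.

Our construction uses multipliers whose Hessian has one negative eigenvalue. Their role in the CDT problem was found in [10, 27], and their role in topological certificates for three quadratic inequalities in [1, 6].

Section 2 defines the relaxations, and Section 3 treats a fixed linear term. Section 4 contains the results for all linear terms and compares them with earlier conditions.

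**Notations.** Vector inequalities are componentwise, $e_i$ is the $i$th unit vector, and $A\bullet Y=\operatorname{trace}(AY)$. For $\xi,\eta\in\mathbb R^2$ we put $\xi\wedge\eta=\xi_1\eta_2-\xi_2\eta_1$. We write $g=(q_2,q_3)^T$ and, for $y\in\mathbb R^2$,

$$B_y=y_1B+y_2C,\qquad b_y=y_1b+y_2d,\qquad H(y)=A+B_y,$$

$$L_0(x,y)=x^TAx+y^Tg(x),\qquad L(x,y)=L_0(x,y)+2a^Tx.$$

Affine functions include constants, quadratic functions include affine ones, and polygons may be unbounded.

## 2. Convex quadratic relaxations

The following two assumptions are in force throughout.

**Assumption 2.1.** *There is $\hat y\ge0$ with $H(\hat y)\succ0$.*

**Assumption 2.2.** *There is $x$ with $g(x)<0$.*

Problem (P) is then solvable for every $a$, because on the feasible set $q_1$ dominates the coercive function $L(\cdot,\hat y)$. Put

$$E=\{(x,t): g(x)\le0,\ x^TAx\le t\},\qquad \operatorname{val}(R,a)=\inf\{t+2a^Tx:(x,t)\in R\},$$

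so that $p^*(a)=\operatorname{val}(E,a)$.

**Definition 2.3.** A *CQR set* is a set

$$R=\{(x,t): h_k(x)\le t\ \ (k\in K),\quad f_l(x)\le0\ \ (l\in K')\}$$

given by finitely many convex quadratic functions $h_k,f_l$. A family of CQR sets is a *relaxation* if its union contains $E$. It is *exact at $a$* if the infimum of $\operatorname{val}(R,a)$ over its members equals $p^*(a)$.

The Lagrangian dual value $d^*(a)=\sup_{y\ge0}\inf_xL(x,y)$ equals the value of the SDO-relaxation. With the usual matrix variable written as $xx^T+Y$, this relaxation is

$$\min\{q_1(x)+A\bullet Y:\ g(x)+(B\bullet Y,\,C\bullet Y)^T\le0,\ Y\succeq0\}.\tag{SDO}$$

Our assumptions make the semidefinite program and its dual strictly feasible, so both optima are attained. Define

$$\Gamma=\{y\ge0:H(y)\succeq0\},\qquad S=\{(x,t):L_0(x,y)\le t\ \text{ for all }y\in\Gamma\}.$$

The next lemma is standard (see [24]), apart from the count of constraints.

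**Lemma 2.4.** *The set $S$ is closed and convex, it contains $E$, and $\operatorname{val}(S,a)=d^*(a)$ for all $a$. If $\Gamma$ is a polygon, then $S$ is a CQR set with at most $n+3$ constraints.*

*Proof.* Closedness, convexity, $E\subseteq S$ and $\operatorname{val}(S,a)\ge d^*(a)$ follow from the definitions. If $(x,Y)$ solves (SDO) and $y\in\Gamma$, then $L(x,y)\le L(x,y)+H(y)\bullet Y\le d^*(a)$. This gives the reverse inequality.

If $\Gamma$ is a polygon, $S$ is defined by $L_0(x,y)\le t$ for its vertices $y$ and by $\delta^Tg(x)\le0$ for its extreme directions $\delta$. All these functions are convex. Each edge not on a coordinate axis gives a different linear factor of the nonzero polynomial $\det H(y)$. Hence there are at most $n+2$ edges, and at most $n+3$ vertices and extreme directions. □

We now attach further relaxations to boundary points of $\Gamma$. Let $y\in\Gamma$, and suppose that the null space of $H(y)$ is spanned by one vector $z\ne0$. Put

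$$u=(z^TBz,\ z^TCz)^T,\qquad v(x)=\big((Bx+b)^Tz,\ (Cx+d)^Tz\big)^T,\qquad\kappa(x)=u\wedge v(x).$$

Then

$$g(x+sz)=g(x)+2s\,v(x)+s^2u,\qquad v(x+sz)=v(x)+su,\tag{2.1}$$

$$(\hat y-y)^Tu=z^TH(\hat y)z>0.\tag{2.2}$$

In particular $u\ne0$, and $\kappa$ is an affine function that is constant along $z$. If also $y>0$, we call $y$ a *simple multiplier*.

For a simple $y$, let $\Delta(y)$ be the half circle of unit vectors $\delta$ with $\delta^Tu\le0$. We assign a number $\rho$ to each $\delta\in\Delta(y)$.

- If $\delta^Tu=0$, put $\rho=0$.
- If $\delta^Tu<0$, the subspace $T=\{w:z^TB_\delta w=0\}$ is complementary to $z$, so $H(y)$ is positive definite on $T$. Put
$$\rho=\sup\{r\ge0:\ y+r\delta\ge0,\ H(y+r\delta)\text{ is positive semidefinite on }T\}\in(0,\infty].$$

Define

$$R(y,\delta)=\{(x,t):\ \delta^Tv(x)=0,\quad L_0(x,y)\le t,\quad L_0(x,y+\rho\delta)\le t\}.\tag{2.3}$$

When $\rho=\infty$, the last constraint means $\delta^Tg(x)\le0$. The set (2.3) does not depend on $a$, and it is unchanged by positive scaling of $\delta$.

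**Lemma 2.5.** *For each simple $y$, the sets $R(y,\delta)$, $\delta\in\Delta(y)$, are CQR sets and form a relaxation.*

*Proof.* Convexity is clear if $\delta^Tu=0$. Otherwise, replace $\delta^Tg(x)$ in the last constraint by $\delta^Tg(x)+(\delta^Tv(x))^2/|\delta^Tu|$. This does not change the set. By (2.1) the new function is constant along $z$, and its quadratic part agrees with $B_\delta$ on $T$. So the Hessian of the last constraint annihilates $z$ and is positive semidefinite on $T$. It is therefore positive semidefinite.

Given $(x,t)\in E$, choose $\delta\in\Delta(y)$ orthogonal to $v(x)$. The two inequalities in (2.3) hold because $y>0$ and $y+\rho\delta\ge0$, or $\delta\ge0$ when $\rho=\infty$. □

## 3. Global minimization for a fixed linear term

Let $y,z,u,v,\kappa$ be as in (2.1). If $\kappa(x)=0$, the curve $g(x+\mathbb Rz)$ is a half-line. If $\kappa(x)\ne0$, it is a parabola, and it bounds the convex region

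$$\Omega(x)=\{g(x)+2s\,v(x)+\sigma u:\ s\in\mathbb R,\ \sigma\ge s^2\}.$$

Define the polynomial

$$D(x)=\big(u\wedge g(x)\big)^2-4\kappa(x)\,\big(v(x)\wedge g(x)\big).$$

**Lemma 3.1.**

(i) *$D(x)<0$ if and only if $\kappa(x)\ne0$ and the origin is interior to $\Omega(x)$. This property depends only on the line $x+\mathbb Rz$.*

(ii) *If $D(x_0)<0\le D(x)$, then $g(\bar x)=0$ for some $\bar x\in[x_0,x]+\mathbb Rz$.*

*Proof.* If $\kappa(x)=0$, then $D(x)\ge0$. Otherwise we can write

$$-g(x)=2s\,v(x)+\sigma u,\qquad\text{and then}\qquad D(x)=4\kappa(x)^2(s^2-\sigma).\tag{3.1}$$

This proves (i).

For (ii), let $x'$ be the first zero of $D$ on the segment from $x_0$ to $x$. If $\kappa(x')\ne0$, then (3.1) gives $g(x'+sz)=0$. If $\kappa(x')=0$, then also $u\wedge g(x')=0$, so the whole curve $g(x'+\mathbb Rz)$ lies in $\mathbb Ru$. Fix $i$ with $u_i\ne0$. Wherever $D<0$, (3.1) gives

$$v_i^2-u_ig_i=(v_i+su_i)^2+(\sigma-s^2)u_i^2>0.$$

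By continuity, $v_i^2-u_ig_i\ge0$ at $x'$. Hence $g_i$ has a zero on $x'+\mathbb Rz$, and $g$ vanishes there. □

We call a simple multiplier *crossing* if $D(x)<0$ for some $x$, and we write $\Sigma$ for the set of crossing multipliers. This set lies on the boundary curve of $\Gamma$ and does not depend on $a$.

The next proposition is the gap test of [2, 11] in our notation, and we include a short proof. It uses Polyak's theorem [20, Thm. 2.2]: two quadratic functions on a space of dimension at least two have a convex joint range if some linear combination of their Hessians is positive definite.

**Proposition 3.2.** *We have $p^*(a)>d^*(a)$ if and only if there are $y\in\Sigma$ and $x_0$ with*

$$H(y)x_0+a+b_y=0,\qquad D(x_0)<0.\tag{3.2}$$

*In that case any dual optimal solution can be taken as $y$.*

*Proof.* Suppose there is a gap. Let $(x_0,Y)$ solve (SDO), let $y$ be dual optimal, and put

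$$N=\operatorname{Null}H(y),\qquad \xi=g(x_0)+(B\bullet Y,\,C\bullet Y)^T\le0.$$

We have $d^*(a)=L(x_0,y)+H(y)\bullet Y-y^T\xi$. It follows that $x_0$ minimizes $L(\cdot,y)$, that the range of $Y$ lies in $N$, and that $y^T\xi=0$. Write $Y=\sum_{j=1}^kz_jz_j^T$ with $z_j\in N$. Then $\xi$ is the mean of the $2k$ vectors $g(x_0\pm\sqrt k\,z_j)$, so $\xi\in\operatorname{conv}g(x_0+N)$.

A point $x\in x_0+N$ with $g(x)\le0$ and $y^Tg(x)=0$ would be feasible with value $d^*(a)$, so no such point exists. In particular, $g(x_0+N)$ is not convex. Since $B_{\hat y-y}$ is positive definite on $N$, Polyak's theorem forces $\dim N=1$. Thus $g(x_0+N)$ is a parabola and $\xi$ is interior to $\Omega(x_0)$.

Suppose $y_i=0$. Then the ray $\xi-\mathbb R_+e_i$ cannot meet the parabola, so it stays in $\Omega(x_0)$. Hence $u$ is a positive multiple of $-e_i$, which contradicts (2.2). Therefore $y>0$ and $\xi=0$, and (3.2) follows.

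Conversely, assume (3.2). The minimizers of $L(\cdot,y)$ form the line $x_0+\mathbb Rz$. Call the minimum $m$. The origin is a convex combination of values of $g$ on this line. Averaging $L(\cdot,y')$ with the same weights gives $\inf_xL(x,y')\le m$ for every $y'\ge0$, so $d^*(a)=m$. A feasible point of value $m$ would lie on the line and satisfy $g=0$, because $y>0$. Lemma 3.1(i) excludes this. Since (P) is solvable, $p^*(a)>m$. □

We now show that the relaxation of Lemma 2.5 closes the gap.

**Theorem 3.3.** *Suppose that $y\in\Sigma$ and $x_0$ satisfy (3.2). For every $\delta\in\Delta(y)$ and $(x,t)\in R(y,\delta)$, one can construct a feasible point $\bar x$ of (P) with $q_1(\bar x)\le t+2a^Tx$. Consequently*

$$p^*(a)=\min_{\delta\in\Delta(y)}\operatorname{val}(R(y,\delta),a),$$

*and $\bar x$ solves (P) whenever $\delta$ and $(x,t)$ attain this minimum.*

*Proof.* Put $\tau=t+2a^Tx$, so that $L(x,y)\le\tau$. By (3.2), $L(\cdot,y)$ is convex, constant along $z$ and minimal at $x_0$. We use two observations.

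(O1) *It suffices to find $x'$ with $D(x')\ge0$ and $L(x',y)\le\tau$.* Indeed, Lemma 3.1(ii) then gives $\bar x\in[x_0,x']+\mathbb Rz$ with $g(\bar x)=0$, and $q_1(\bar x)=L(\bar x,y)\le L(x',y)\le\tau$.

(O2) *If $\delta^Tv(x')=0$ and $D(x')<0$, then $\delta^Tu<0$ and $\delta^Tg(x')>0$.* The first inequality holds because $u$ and $v(x')$ are independent. The second follows from (3.1), which gives $\delta^Tg(x')=-\sigma\,\delta^Tu$ with $\sigma>0$.

By (O1) we may assume $D(x)<0$. By (O2), $\delta^Tu<0$ and $\delta^Tg(x)>0$. Hence $\rho<\infty$. Put $y'=y+\rho\delta$, so that $L(x,y')\le\tau$.

*Case 1: $y'>0$.* By the definition of $\rho$, there is a nonzero $w\in T$ with $w^TH(y')w=0$. Since $w^TH(y)w>0$, we get $w^TB_\delta w<0$. The function $\alpha\mapsto L(x+\alpha w,y')$ is affine, and we choose the sign of $w$ so that it is nonincreasing. The strictly concave quadratic $\alpha\mapsto\delta^Tg(x+\alpha w)$ is positive at $0$, so it has a root $\alpha>0$. The point $x'=x+\alpha w$ satisfies

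$$\delta^Tv(x')=0,\qquad\delta^Tg(x')=0,\qquad L(x',y)=L(x',y')\le\tau.$$

By (O2), $D(x')\ge0$, and (O1) applies.

*Case 2: $y'_i=0$ for some $i$.* Then $\delta_i<0$. On $\Omega(x)$ the linear function $\xi\mapsto\delta^T\xi$ is at most $\delta^Tg(x)$. Along the ray $-\mathbb R_+e_i$, which starts inside $\Omega(x)$, it tends to $+\infty$. So the ray meets the parabola: there is $\bar x\in x+\mathbb Rz$ with $g(\bar x)\in-\mathbb R_+e_i$. This point is feasible and $y'^Tg(\bar x)=0$. Hence

$$q_1(\bar x)=L(\bar x,y)+\rho\,\delta^Tg(\bar x)\le L(x,y)+\rho\,\delta^Tg(x)\le\tau.$$

We have shown that $\operatorname{val}(R(y,\delta),a)\ge p^*(a)$ for all $\delta$. If $x^*$ solves (P), then $(x^*,x^{*T}Ax^*)$ lies in some $R(y,\delta)$ by Lemma 2.5. Equality holds for that $\delta$. □

The move in Case 1 is the null-vector step of [13, 14, 17]. What removes their conditions is the choice of the hyperplanes $\delta^Tv(x)=0$.

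**Example 3.4.** The following instance with a duality gap is taken from [8]:

$$\min\{-4x_1^2+2x_1x_2-2x_2^2+x_1+x_2:\ x_1^2+x_2^2\le1,\ 3x_1^2+x_2^2\le2\}.$$

For $y=(2,1)^T$ we have $L(x,y)=(x_1+x_2+\frac12)^2-\frac{17}4$, $z=(1,-1)^T$ and $u=(2,4)^T$. Condition (3.2) holds at $x_0=(-\frac14,-\frac14)^T$, so $d^*(a)=-\frac{17}4$. The directions orthogonal to $u$ give the line $x_1+x_2=0$ and the value $-4$.

Up to scaling, the other directions are $\delta=(-\frac12-2\theta,\ \theta)^T$ with $\theta\in\mathbb R$. They give the lines $x=-s(\frac12+\theta,\ \frac12-\theta)^T$. For $r=(|\theta|+\frac12)^{-1}$ we have $y+r\delta\ge0$, and on the line

$$L(x,y+r\delta)=s^2/r-s-4+r/2\ \ge\ -4+r/4.$$

Thus $r\le\rho$, and these CQRs have values above $-4$. By Theorem 3.3, $p^*(a)=-4$. It is attained at $\pm(1,-1)^T/\sqrt2$.

### 3.1. How to compute the data of Theorem 3.3

The multiplier $y$ is any solution of the dual problem, which has two variables. For $\delta^Tu<0$, let the columns of $W$ form a basis of $T$. Let $\omega$ be the largest generalized eigenvalue of the pair $(-W^TB_\delta W,\ W^TH(y)W)$. Then $\rho$ is the smallest of the numbers $y_i/|\delta_i|$ with $\delta_i<0$ and, if $\omega>0$, the number $1/\omega$. It is infinite if this list is empty. In Case 1, $w$ comes from an eigenvector for $\omega$. The rest of the recovery requires only roots of univariate polynomials of degree at most four.

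## 4. Necessary and sufficient conditions for exact CQRs and strong duality

We call a simple multiplier a *mirror* if $\kappa\equiv0$, that is, if

$$(u_1C-u_2B)z=0,\qquad(u_1d-u_2b)^Tz=0.\tag{4.1}$$

In that case $v(x)=\nu(x)u$ for an affine function $\nu$, and the reflection $x\mapsto x-2\nu(x)z$ preserves both $q_2$ and $q_3$.

**Condition A.** Every simple multiplier satisfies at least one of the following.

(1) It is a mirror.

(2) There is $\delta\in\mathbb R^2$ with $\delta^Tu>0$ and $\delta^Tg\ge0$ on $\mathbb R^n$.

(3) There is an affine function $\ell$ such that $u\wedge g=\kappa\ell$ and $u^Tg\ge0$ on $\{\ell=0\}$.

We shall use the S-lemma with equality [26] in the following form. Let $\varphi$ be a quadratic function that has a nonzero Hessian and takes both signs. If a quadratic function $\psi$ is nonnegative on $\{\varphi=0\}$, then $\psi+\theta\varphi\ge0$ on $\mathbb R^n$ for some real $\theta$.

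**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *For every $a\in\mathbb R^n$,*

$$p^*(a)=\max\Big\{\operatorname{val}(S,a),\ \sup_{y\in\Sigma}\ \inf_{\delta\in\Delta(y)}\operatorname{val}(R(y,\delta),a)\Big\}.\tag{4.2}$$

*Moreover,*

$$\overline{\operatorname{conv}}\,E=S\ \cap\ \bigcap_{y\in\Sigma}\ \overline{\operatorname{conv}}\bigcup_{\delta\in\Delta(y)}R(y,\delta).\tag{4.3}$$

(ii) *The following are equivalent: strong duality holds for every $a$; $\overline{\operatorname{conv}}\,E=S$; $\Sigma=\emptyset$; Condition A holds.*

*Proof.* (i) By Lemmas 2.4 and 2.5, no term on the right of (4.2) exceeds $p^*(a)$. If there is no gap, the first term equals $p^*(a)$. Otherwise the second does, by Proposition 3.2 and Theorem 3.3.

The right side of (4.3) is closed and convex and contains $E$. The set $\overline{\operatorname{conv}}\,E$ is nonempty, is stable under increasing $t$, and lies above the graph of $L_0(\cdot,\hat y)$. It is therefore the epigraph of a closed proper convex function, and so it is the intersection of the half-spaces $t+2a^Tx\ge p^*(a)$. We have just seen that each of these half-spaces contains $S$ or one of the unions in (4.3). This proves (4.3).

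(ii) If $\Sigma=\emptyset$, then $\overline{\operatorname{conv}}\,E=S$ by (4.3), and this gives strong duality for every $a$ by Lemma 2.4. If $y\in\Sigma$, choose $x_0$ with $D(x_0)<0$. Then $a=-H(y)x_0-b_y$ has a gap by Proposition 3.2. It remains to show that a simple $y$ is not crossing exactly when one of (1)–(3) holds.

Put $\varphi=u\wedge g$ and $Z=\{\varphi=0,\ \kappa\ne0\}$. By (2.1),

$$\varphi(x+sz)=\varphi(x)+2s\,\kappa(x).\tag{4.4}$$

Hence every line $x+\mathbb Rz$ with $\kappa(x)\ne0$ meets $Z$. On $Z$, (3.1) holds with $s=0$, so $D$ has the sign of $u^Tg$ there. By Lemma 3.1(i),

$$y\notin\Sigma\iff u^Tg\ge0\ \text{ on }Z.\tag{4.5}$$

Each of (1)–(3) implies the right side of (4.5). Under (1), $Z$ is empty. Under (2), we use that $g\in\mathbb Ru$ on $Z$. Under (3), $Z\subseteq\{\ell=0\}$.

Conversely, suppose that $u^Tg\ge0$ on $Z$ and $\kappa\not\equiv0$.

First let $\varphi=\kappa\ell$ with $\ell$ affine. By (4.4), $\ell(x+sz)=\ell(x)+2s$. Since $\kappa$ is constant along $z$, it does not vanish identically on the hyperplane $\{\ell=0\}$. Thus $Z$ is dense in that hyperplane, and (3) holds.

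Now let $\varphi$ not be of this form. Then $\varphi$ is not affine, for otherwise $\kappa$ would be a nonzero constant. By (4.4), $\varphi$ takes both signs.

We claim that $Z$ is dense in $\{\varphi=0\}$. This is clear if $\kappa$ is constant. Otherwise $\kappa$ does not divide $\varphi$, so $\{\varphi=\kappa=0\}$ has dimension at most $n-2$. Let $x$ belong to this set. Then so does $x+sz$ for every $s$, and

$$\nabla\varphi(x+sz)=\nabla\varphi(x)+2s\nabla\kappa$$

is nonzero for all but at most one $s$. For those $s$, the set $\{\varphi=0\}$ is a smooth hypersurface near $x+sz$, so $x+sz\in\overline Z$. Letting $s\to0$ gives $x\in\overline Z$, which proves the claim.

Hence $u^Tg\ge0$ on $\{\varphi=0\}$. The S-lemma with equality gives $u^Tg+\theta\varphi\ge0$ on $\mathbb R^n$. This is (2) with $\delta=u+\theta(-u_2,u_1)^T$. □

Formula (4.2) uses infinitely many CQRs in general. We next determine when finitely many can suffice, however they are chosen. Call $x$ a *corner* if $g(x)=0$ and $\nabla q_2(x),\nabla q_3(x)$ are linearly independent.

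**Assumption 4.2.**

(a) *There is a corner.*

(b) *No function $\delta^Tg$ with $\delta\ne0$ is a product of two affine functions.*

(c) *There is no subspace of dimension $n-2$ on which both $x^TBx$ and $x^TCx$ vanish.*

Part (c) holds, for instance, if $B$ or $C$ is positive semidefinite of rank at least three. Part (b) holds if every $B_\delta$ with $\delta\ne0$ has rank at least three.

Part (a) rules out alternative (2) of Condition A, and part (b) rules out alternative (3). So under (a) and (b), *strong duality holds for every $a$ if and only if every simple multiplier is a mirror*. This criterion does not involve $\beta$ or $\gamma$.

**Condition B.** The set $\Gamma$ is a polygon, and every simple multiplier is a mirror.

We need two lemmas.

**Lemma 4.3.** *Let Assumption 4.2 hold and let $\bar x$ be a corner. A quadratic function $f$ that vanishes at all corners near $\bar x$ is a linear combination of $q_2$ and $q_3$.*

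*Proof.* Translate $\bar x$ to the origin and write $g_i=\ell_i+Q_i$ for $i=1,2$. Here $\ell_1,\ell_2$ are independent linear forms, $Q_1=x^TBx$ and $Q_2=x^TCx$. The corners near $0$ form a manifold with tangent space $U=\{\ell_1=\ell_2=0\}$, so $\nabla f(0)$ is orthogonal to $U$. After subtracting a combination of $q_2$ and $q_3$, we may assume that $f$ is a quadratic form. We show that $f=0$.

Consider the cubic form $\chi=\ell_1Q_2-\ell_2Q_1$. Suppose that it vanishes on a linear hyperplane $W$.

- If $\ell_1,\ell_2$ are independent on $W$, unique factorization gives $Q_i=\ell_ik$ on $W$ for a linear form $k$. Then $Q_1$ and $Q_2$ vanish on $W\cap\{k=0\}$, contrary to (c).
- Otherwise, an invertible linear change of the pair $(g_1,g_2)$, which only rescales $\chi$, lets us assume $W=\{\ell_2=0\}$. Then $\ell_1Q_2=0$ on $W$. Hence $Q_2=\ell_2k$ for a linear form $k$, and $g_2=\ell_2(1+k)$, contrary to (b).

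Thus $\chi$ is nonzero and has no real linear factor, so it is irreducible over $\mathbb R$.

By (c), there is $w\in U$ with $(Q_1(w),Q_2(w))\ne0$. We have $\chi(w)=0$ and $\nabla\chi(w)=Q_2(w)\nabla\ell_1-Q_1(w)\nabla\ell_2\ne0$. So $\{\chi=0\}$ is a smooth hypersurface near $w$. For $x$ on this hypersurface and close to $w$,

$$(\ell_1(x),\ell_2(x))=-s\,(Q_1(x),Q_2(x))$$

with $s$ close to $0$. Then $g(sx)=0$, so $s^2f(x)=f(sx)=0$. Since $s\ne0$ outside $U$, and $U$ has codimension two, $f$ vanishes on an open piece of the hypersurface. The common zero set of two coprime polynomials has dimension at most $n-2$. Hence $\chi$ divides $f$, and $f=0$ because $\deg f\le2$. □

For a point $\bar x$ with $g(\bar x)=0$, put $a(y)=-H(y)\bar x-b_y$ and

$$M(\bar x)=\{y\in\mathbb R^2:\ \bar x\text{ solves (P) with }a=a(y)\}.$$

With $a=a(y)$ we have, for all $w$,

$$L(\bar x+w,y)=q_1(\bar x)+w^TH(y)w.\tag{4.6}$$

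It follows that $\Gamma\subseteq M(\bar x)$.

**Lemma 4.4.** *Let $y^\circ$ be simple, with associated function $\kappa$. If $g(\bar x)=0$ and $\kappa(\bar x)\ne0$, then $M(\bar x)$ contains a neighbourhood of $y^\circ$.*

*Proof.* We first show that, for some $c>0$,

$$w^TH(y^\circ)w+\|g(\bar x+w)\|_1\ge c\|w\|^2\qquad\text{for all }w.\tag{4.7}$$

If not, there are $w_j\ne0$ for which the left side divided by $\|w_j\|^2$ tends to $0$. Passing to a subsequence, $w_j/\|w_j\|$ tends to a unit null vector of $H(y^\circ)$, which we take as $z$, and $\|w_j\|\to s\in[0,\infty]$. Also $g(\bar x+w_j)/\|w_j\|^2\to0$. In the limit we obtain

- $v(\bar x)=0$ if $s=0$;
- $2v(\bar x)+su=0$ if $0<s<\infty$;
- $u=0$ if $s=\infty$.

Each contradicts $\kappa(\bar x)\ne0$, so (4.7) holds.

Now let $y>0$ and $a=a(y)$, and let $\bar x+w$ be feasible. By (4.6) and (4.7),

$$q_1(\bar x+w)-q_1(\bar x)=w^TH(y)w-y^Tg(\bar x+w)\ge\big(c\min\{1,y_1,y_2\}-\|B_{y-y^\circ}\|\big)\|w\|^2.$$

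The right side is nonnegative for $y$ near $y^\circ$. □

**Theorem 4.5.** *Under Assumptions 2.1, 2.2 and 4.2, the following are equivalent.*

(i) *Some relaxation consisting of finitely many CQR sets is exact at every $a$.*

(ii) *Condition B holds.*

(iii) *The set $S$ is a CQR set with at most $n+3$ constraints, and it is exact at every $a$.*

*The implications (ii)⇒(iii)⇒(i) do not require Assumption 4.2.*

*Proof.* Lemma 2.4 and Theorem 4.1(ii) give (ii)⇒(iii), and (iii)⇒(i) is trivial. Assume (i).

*Step 1: a suitable corner.* List the functions $h_k(x)-x^TAx$ and $f_l(x)$ coming from all constraints of all members of the family. If there is a simple multiplier that is not a mirror, fix one, call it $y^\circ$, and add its function $\kappa$ to the list. By Assumption 4.2(b), this $\kappa$ is not in $\operatorname{span}\{q_2,q_3\}$.

By Lemma 4.3, each listed function outside this span vanishes on a closed, nowhere dense subset of the manifold of corners. The list is finite, so there is a corner $\bar x$ at which none of these functions vanishes.

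Let $R$ be a member of the family that contains $(\bar x,\bar x^TA\bar x)$. Ignoring constraints of the form $0\le0$, the constraints of $R$ that are active at this point have the form

$$L_0(x,y^k)\le t\quad(k\in K_0),\qquad(\delta^l)^Tg(x)\le0\quad(l\in K_0'),$$

with $y^k,\delta^l\in\mathbb R^2$ and $\delta^l\ne0$. Since they are convex, $H(y^k)\succeq0$ and $B_{\delta^l}\succeq0$. The set $K_0$ is nonempty. Otherwise we could lower $t$ at $\bar x$ without leaving $R$, contradicting exactness at $a(\hat y)$. Put

$$\Lambda=\operatorname{conv}\{y^k:k\in K_0\}+\operatorname{cone}\{\delta^l:l\in K_0'\}.$$

This is a polyhedron, and $H\succeq0$ on it.

*Step 2: $M(\bar x)\subseteq\Lambda$.* Suppose that $y\in M(\bar x)\setminus\Lambda$. By separation, there is $\xi\in\mathbb R^2$ with $(y^k-y)^T\xi<0$ for all $k$ and $(\delta^l)^T\xi\le0$ for all $l$.

No nontrivial nonnegative combination of the $\delta^l$ is zero. Indeed, such a combination would force $B_{\delta^l}=0$ for some $l$, and then $(\delta^l)^Tg$ would be affine, contrary to Assumption 4.2(b). By Gordan's theorem, we may therefore perturb $\xi$ so that all the inequalities are strict.

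Since $\bar x$ is a corner, there is $w$ with $g(\bar x+\varepsilon w)=\varepsilon\xi+O(\varepsilon^2)$. Put $x=\bar x+\varepsilon w$ and $t=\max_{k\in K_0}L_0(x,y^k)$. For small $\varepsilon>0$, the pair $(x,t)$ satisfies the active constraints by construction and the others by continuity. Thus $(x,t)\in R$. For $a=a(y)$ we have $q_1(\bar x)=p^*(a)$, and (4.6) gives

$$t+2a^Tx=L(x,y)+\max_k\,(y^k-y)^Tg(x)=p^*(a)+\varepsilon\max_k\,(y^k-y)^T\xi+O(\varepsilon^2).$$

For small $\varepsilon$ this is less than $p^*(a)$, which contradicts (i).

*Step 3: Condition B.* We now have $\Gamma\subseteq M(\bar x)\subseteq\Lambda$ and $\Lambda\cap\mathbb R^2_+\subseteq\Gamma$. So $\Gamma=\Lambda\cap\mathbb R_+^2$ is a polygon.

If $y^\circ$ exists, then $\kappa(\bar x)\ne0$. Lemma 4.4 and Step 2 then give $H(y)\succeq0$ for all $y$ near $y^\circ$. This is false, because $z^TH(y^\circ-\varepsilon u)z=-\varepsilon\|u\|^2$. Hence every simple multiplier is a mirror. □

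**Remark 4.6.** For rational data, one can decide in polynomial time whether every simple multiplier is a mirror. Simplicity is expressed by $y>0$ and sign conditions on the coefficients of the characteristic polynomial of $H(y)$. At a simple $y$, the adjugate of $H(y)$ is a positive multiple of $zz^T$, so (4.1) becomes a system of polynomial equations in $y$. All these polynomials have two variables and degree $O(n)$, and they can be computed by interpolation. The decision procedure of [21] takes polynomial time when the number of variables is fixed.

**Example 4.7.** Let $n=5$, and let $A_0$ be the $2\times2$ matrix with rows $(-4,1)$ and $(1,-2)$. Take

$$A=\operatorname{diag}(A_0,A_0,-2),\qquad q_2=\|x\|^2-1,\qquad q_3=3x_1^2+x_2^2+3x_3^2+x_4^2+\tfrac12x_5^2+2\eta x_5-2.$$

Assumptions 2.1, 2.2 and 4.2 hold, with the corner $(1,1,0,0,0)^T/\sqrt2$.

The first two diagonal blocks of $H(y)$ are equal. So every simple multiplier lies on the line $y_1+y_2/2=2$ and has $z=e_5$ and $\kappa\equiv\eta$. One such multiplier is $(\frac12,3)^T$. Near $(2,1)^T$, the boundary of $\Gamma$ is the hyperbola $(y_1+3y_2-4)(y_1+y_2-2)=1$.

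By Theorem 4.1, strong duality holds for every $a$ if and only if $\eta=0$. By Theorem 4.5, no finite family of CQR sets is exact for every $a$, even when $\eta=0$. If we replace $A_0$ by its diagonal part and take $\eta=0$, then Condition B holds and the single CQR set $S$ is exact for every $a$.

### 4.1. Comparison with earlier conditions

Suppose, as in [13], that $C\succeq0$ and $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$. Let $I=\{\lambda\ge0:A+\lambda B\succeq0\}$. Condition 3 of [13] requires, for each finite positive endpoint $\bar\lambda$ of $I$, a vector $z\ne0$ with

$$(A+\bar\lambda B)z=0,\qquad Cz=0,\qquad(a+\bar\lambda b)^Tz\le0,\qquad d^Tz\le0.\tag{4.8}$$

The main theorem of [13] is the following special case of our results.

**Proposition 4.8.** *In this setting, (4.8) implies that $\Gamma=I\times\mathbb R_+$ and $p^*(a)=d^*(a)=\operatorname{val}(S,a)$. The problem defining $\operatorname{val}(S,a)$ is then the CQR of [13].*

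*Proof.* Clearly $I\times\mathbb R_+\subseteq\Gamma$. The function $\lambda\mapsto z^T(A+\lambda B)z$ is affine, positive at $\hat\lambda$ and zero at $\bar\lambda$. It is therefore negative beyond $\bar\lambda$. Since $Cz=0$, we get $\Gamma=I\times\mathbb R_+$. The vertices and extreme directions of this set give the constraints used in [13].

Suppose that (3.2) holds. Since $A+\lambda B\succ0$ in the interior of $I$, the number $y_1$ is a positive endpoint of $I$. The corresponding $z$ in (4.8) spans the null space of $H(y)$. Multiplying the equation in (3.2) by $z^T$ gives $(a+y_1b)^Tz+y_2d^Tz=0$. Both terms are nonpositive and $y_2>0$, so $d^Tz=0$. Then $u_2=0$ and $v_2\equiv0$. Thus $\kappa\equiv0$ and $D\ge0$, a contradiction. Proposition 3.2 completes the proof. □

In Example 4.7 with $\eta=0$, we have $C\succ0$, so (4.8) fails for every $a$. The polyhedral results of [24] do not apply, since $\Gamma$ is not a polygon. The complex structure used in [3] is also absent, since some $H(y)$ has a one-dimensional null space. Condition A covers this example.

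We finish with the sharp form of the optimality conditions in [13, Cor. 4.7].

**Corollary 4.9.** *Under Assumptions 2.1 and 2.2, Condition A holds if and only if, for every $a$, the global minimizers of (P) are exactly the feasible points $x$ for which some $y\ge0$ satisfies*

$$H(y)x+a+b_y=0,\qquad y^Tg(x)=0,\qquad H(y)\succeq0.$$

*Proof.* For feasible $x$, these relations say that $q_1(x)=\inf_{x'}L(x',y)$. They imply that $x$ is optimal and that there is no gap. Conversely, if there is no gap, they hold for every minimizer $x$ and every dual optimal $y$. Now apply Theorem 4.1(ii). □

## 5. Conclusions

Under the Slater condition and the existence of a strictly convex Lagrangian, we described the optimal value of (P) and the closed convex hull of its epigraph by convex quadratic constraints that do not depend on the linear term of the objective. No null-vector condition is needed. Condition A says exactly when the Lagrangian bound alone suffices for all linear terms. Under Assumption 4.2, Condition B says exactly when finitely many CQRs can suffice.

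Theorem 4.5 does not cover formulations with auxiliary variables, or constraints that violate Assumption 4.2, such as two balls. These cases, and the extension to three constraints, are natural next questions.
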